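\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Guessing a Random Function through Gaussian Noise:\\
A Sharp Threshold for Randomization in Continuous Time}
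\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One player draws a random $\{0,1\}$-valued function of time. Her opponent, who knows its law, predicts it from past observations that are corrupted by independent stationary Gaussian noise. Suppose that the spectral density $S$ of the noise is positive, bounded, and continuous, and that $|\lambda|S(\lambda)\to\kappa$ at high frequencies. We prove that the predictor's minmax value is $1$ if $\kappa<1/(4\pi^2)$, lies strictly between $1/2$ and $1$ if $1/(4\pi^2)<\kappa<\infty$, and is $1/2$ if $\kappa=\infty$. The random function is only assumed to be measurable. We apply the analysis to finite two-player repeated games in continuous time, with mixed strategies with delay and private monitoring through such noise. The minmax value is the one-shot minmax value in pure actions below the threshold, and the one in mixed actions when $\kappa=\infty$. The threshold is sharp for Matching Pennies.
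\end{abstract}

\section{Introduction}

The theory of repeated games in continuous time goes back to Simon and Stinchcombe (1989) and Bergin and MacLeod (1993). One of its lasting difficulties is randomization: independent draws at all instants do not produce a measurable play. Rainer and Solan (2023) showed that this difficulty has strategic consequences. A measurable play can be predicted from its own past. Hence, when actions are observed and the players use mixed strategies with delay, a player cannot be held below her minmax value in \emph{pure} actions. In particular, Matching Pennies has no value, a fact that they note can also be deduced from Cardaliaguet (2007).

There are several ways to make room for randomization. Buckdahn, Li, and Quincampoix (2014) tie the players to a common time grid, and S\^{\i}rbu (2014) builds the mixing into the dynamics. In the model of Sannikov (2007) and Bernard and Frei (2016), actions are observed only through white noise. Between exact observation and white noise lies a whole range of monitoring technologies, and one would like to know where in this range randomization starts to work.

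In this paper, we answer this question for stationary Gaussian noise. As in Rainer and Solan (2023), the core of the problem is a guessing game between two players, Aqua and Bard. Aqua chooses the law of a random function $f:[0,1)\to\{0,1\}$, which is zero at negative times. Bard observes the past of $f+N$, where $N$ is an independent noise, and wants to guess the current value of $f$ for as much of the time as possible. Suppose that the spectral density $S$ of $N$ is positive, bounded, and continuous, and that
\[ \kappa=\lim_{|\lambda|\to\infty}|\lambda|S(\lambda)\in[0,\infty] \]
exists, with frequency measured in cycles per unit of time. We show that Bard's minmax value $v$ satisfies
\[
\begin{array}{ll}
v=1 & \text{if } \kappa<1/(4\pi^2),\\[2pt]
1/2<v<1 \qquad & \text{if } 1/(4\pi^2)<\kappa<\infty,\\[2pt]
v=1/2 & \text{if } \kappa=\infty.
\end{array}
\]
The transition thus takes place within the family of pink, or logarithmically correlated, noises. Such a noise has infinite variance and is not a function. Nevertheless, below the critical intensity it conceals nothing: Bard recovers $f$ exactly, whatever its law. We do not treat the case $\kappa=1/(4\pi^2)$.

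The constant $1/(4\pi^2)$ is the intensity above which Aqua can hide a single switch made at a random time. The likelihood ratio of such a switch is a Gaussian multiplicative chaos, and this half of the result is in essence the non-degeneracy theorem of Kahane (1985); see Shamov (2016) for the link with random shifts, and Arias-Castro, Cand\`es, Helgason, and Zeitouni (2008) for a related detection problem on a tree. Our main contribution is the converse: \emph{no} random measurable function can be hidden at a lower intensity. This requires a different argument, because such a function need not have any isolated switch, and may pass from $0$ to $1$ through oscillations on infinitely many scales.

The argument has three parts. First, every small interval on which $f$ takes both values substantially leaves a trace in the signal that the noise cannot imitate. Second, under Bard's posterior, any two conditional means of $f$ differ by a function in the Sobolev space $H^{1/2}$. Third, if Bard were unsure about $f$, the traces would force one such difference to reach values near $1$ by varying only on a set of negligible capacity, and a function in $H^{1/2}$ cannot do so.

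The closest reconstruction results that we know concern different problems. Garban and Sep\'ulveda (2020) recover a two-dimensional lattice free field from its values modulo a constant at low temperature, and show that this fails at high temperature. Aru and Junnila (2020) recover a logarithmically correlated field, up to a constant, from its imaginary chaos in dimension at least two. Lev, Peled, and Peres (2013) study almost sure detection and recovery of sequences in independent Gaussian noise.

Section~\ref{section:guess} analyzes the guessing game. In Section~\ref{section:repeated} we turn to repeated games in continuous time with private noisy monitoring, where Aqua may react to Bard's play. The minmax value is the pure one when $\kappa<1/(4\pi^2)$ and the mixed one when $\kappa=\infty$, and Matching Pennies shows that the constant cannot be increased.

\section{The Guessing a Random Function Game with Noise}
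\label{section:guess}

Let $S:\dR\to(0,\infty)$ be even, bounded, and continuous. The \emph{noise with density $S$} is the centered Gaussian random distribution $N$ on $\dR$ that satisfies
\[ \E[N(\varphi)^2]=\int|\widehat\varphi(\lambda)|^2S(\lambda)\,\rmd\lambda,
\qquad \widehat\varphi(\lambda)=\int\varphi(s)e^{-2\pi i\lambda s}\,\rmd s. \]
White noise corresponds to a constant $S$. The game is played as follows.
\begin{enumerate}
\item Aqua announces a probability space $\Omega$ and a jointly measurable function $f:\Omega\times[0,1)\to\{0,1\}$. We set $f=0$ outside $[0,1)$.
\item Nature draws $\omega\in\Omega$ and, independently, the noise $N$. The \emph{signal} is $X=f+N$. We denote by $\calX_t$ the $\sigma$-algebra generated by $X(\varphi)$, $\varphi\in C_c^\infty(-\infty,t)$.
\item Bard picks times $0=t_0<\dots<t_m=1$. For each $k$ she determines her guess $g:[t_k,t_{k+1})\to\{0,1\}$ in an $\calX_{t_k}$-measurable way.
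\end{enumerate}
Note that Bard also sees the signal at negative times, which gives her a reference level. Her minmax value is
\[ v(S)=\inf_f\sup_g\ \E\left[\int_0^1\ind_{\{f(t)=g(t)\}}\,\rmd t\right]. \]
Set
\[ \kappa_-=\liminf_{|\lambda|\to\infty}|\lambda|S(\lambda),\qquad
\kappa_+=\limsup_{|\lambda|\to\infty}|\lambda|S(\lambda),\qquad
\kappa_c=\frac1{4\pi^2}. \]

\begin{theorem}
\label{theorem:main}
The minmax value of the guessing game satisfies the following.
\begin{itemize}
\item[(a)] If $\kappa_+<\kappa_c$, then $v(S)=1$.
\item[(b)] If $\kappa_+<\infty$, then $v(S)>1/2$.
\item[(c)] If $\kappa_->\kappa_c$, then $v(S)<1$.
\item[(d)] If $\kappa_-=\infty$, then $v(S)=1/2$.
\end{itemize}
\end{theorem}

Suppose instead that Bard commits first to a mixed strategy. Aqua then holds her to about $1/2$ by drawing independent fair bits on cells so short that few of them contain one of Bard's times $t_k$. A fair coin guarantees Bard $1/2$, so her maxmin value is $1/2$ for every $S$. This gives the following consequence.

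\begin{corollary}
Suppose that $\kappa_-=\kappa_+=\kappa$. When the two players choose their strategies simultaneously, the guessing game has a value if and only if $\kappa=\infty$.
\end{corollary}

We start the proof with two observations. Let $p_t=\prob(f(t)=1\mid\calX_t)$. Since $\calX_t=\bigvee_{s<t}\calX_s$, martingale convergence along dyadic partitions shows that the supremum of Bard's payoff against $f$ is
\begin{equation}
\label{equ:best}
\frac12+\frac12\int_0^1\E|2p_t-1|\,\rmd t.
\end{equation}
Next, increasing $S$ amounts to adding an independent noise to the signal, which cannot help Bard. Call a noise \emph{standard with constant $\kappa$} if $S(\lambda)=\kappa/|\lambda|$ for all large $|\lambda|$. For every $\kappa>\kappa_+$, the density $S$ is dominated by a standard one with constant $\kappa$. Hence it suffices to prove (a) and (b) for standard noises. The covariance kernel of a standard noise is
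\begin{equation}
\label{equ:kernel}
\Gamma(s)=2\kappa\log(1/|s|)+\text{a smooth function}.
\end{equation}

Below, $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $S$ and on parameters that have already been fixed.

\subsection{Two statistics}

For an interval $J$ and a function $u$, let $u_J$ and $\Var_J(u)$ be the mean and the variance of $u$ under the uniform distribution on $J$. If $u$ is $[0,1]$-valued, set
\[ a(u,J)=u_J(1-u_J). \]
This is a concave function of $u$, and it equals $\Var_J(u)$ when $u$ is $\{0,1\}$-valued. We write $3J$, $5J$, and so on for concentric dilations of $J$. Set
\[ \calE(u;J)=\int_J\int_J\frac{(u(s)-u(s'))^2}{(s-s')^2}\,\rmd s\,\rmd s'. \]
The space $H=H^{1/2}(\dR)$ has the squared norm $\|u\|_H^2=\|u\|_2^2+\calE(u;\dR)$, which is equivalent to $\int(1+|\lambda|)|\widehat u|^2$.

A \emph{chain} is a sequence of intervals $J_1\supset\dots\supset J_n$ with $|J_1|\le5$ and $|J_{k+1}|=|J_k|/e$. Since $\Var_J(u)=\frac1{2|J|^2}\int_J\int_J(u(s)-u(s'))^2$, summing a geometric series gives, for every chain,
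\begin{equation}
\label{equ:chain}
\sum_{k=1}^n\Var_{J_k}(u)\le\calE(u;J_1).
\end{equation}

The first statistic estimates $a(f,J)$.

\begin{lemma}
\label{lemma:Q}
Let the noise be standard. For every bounded interval $J\subset(-\infty,t]$ there is an $\calX_t$-measurable variable $Q_J$ such that the errors $e_J=Q_J-a(f,J)$ have the following property. For every $\delta>0$ there is $c>0$ such that, for every chain,
\[ \prob\Bigl(\Bigl|\sum_{k=1}^ne_{J_k}\Bigr|\ge\delta n\Bigm|f\Bigr)\le4e^{-cn}. \]
\end{lemma}

\begin{proof}
Let $X^\eta$ and $N^\eta$ be the convolutions of $X$ and $N$ with a mollifier supported in $(0,\eta)$, and set
\[ Q_J=\lim_{\eta\to0}\bigl(\Var_J(X^\eta)-\E[\Var_J(N^\eta)]\bigr). \]
The limit exists in $L^2$, because $\Gamma$ is locally square integrable. Given $f$, the error $e_J$ is the sum of a centered Gaussian variable and an element of the second Wiener chaos of $N$.

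For $i\le k$, let $\Gamma_{ik}$ be the function $\Gamma(s-s')$ on $J_i\times J_k$, centered in each variable separately. Let $\|\Gamma_{ik}\|$ be its $L^2$ norm under the uniform distribution. The covariance of the Gaussian parts of $e_{J_i}$ and $e_{J_k}$ is at most $4\|\Gamma_{ik}\|$, and that of the second-chaos parts is $2\|\Gamma_{ik}\|^2$. Fix $s_0\in J_k$. Centering is an orthogonal projection that annihilates $\Gamma(s-s_0)$. By (\ref{equ:kernel}), and since $\int_\dR\log^2|1-1/z|\,\rmd z<\infty$,
\[ \|\Gamma_{ik}\|^2\le\|\Gamma(s-s')-\Gamma(s-s_0)\|^2\le C|J_k|/|J_i|=Ce^{i-k}. \]
Hence both parts of $\sum_ke_{J_k}$ have variance at most $Cn$.

The second-chaos part has the form $\sum_l\mu_l(\xi_l^2-1)$, where the $\xi_l$ are independent standard Gaussians and the $\mu_l$ are the eigenvalues of the form $\sum_k\Var_{J_k}$ on the Cameron--Martin space of $N$. The squared norm of that space is $\int|\widehat u|^2/S\ge c\|u\|_H^2$. So $0\le\mu_l\le C$ by (\ref{equ:chain}), while $\sum_l\mu_l^2\le Cn$. The Gaussian tail bound and Bernstein's inequality give the claim.
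\end{proof}

The second statistic looks for switches. Fix an even smooth function $\chi:\dR\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Given an interval $I$ of length $\ell\le1$ and an integer $n$, let $G$ be the grid in $3I$ that starts at the left endpoint and has spacing $\ell e^{-n}$. For $x\in G$ set
\[ Zu(x)=\int u(x+s)q(s)\,\rmd s,\qquad q(s)=\chi(s/\ell)\frac{s}{s^2+\ell^2e^{-2n}}, \]
and
\[ Au(x)=\sum_{k=1}^na(u,J_k(x)),\qquad J_k(x)=[x-\ell e^{-k},x+\ell e^{-k}]. \]
The definition of $Zu$ also makes sense for distributions. Since $q$ is odd, for a $\{0,1\}$-valued $u$ the set $J_k(x)\setminus J_{k+1}(x)$ contributes at most $Ca(u,J_k(x))$ to $|Zu(x)|$. Therefore
\begin{equation}
\label{equ:ZA}
|Zu(x)|\le C(1+Au(x)).
\end{equation}

\begin{lemma}
\label{lemma:Z}
Let the noise be standard with constant $\kappa$, and set $\rho=2\pi\sqrt\kappa$. For every $\zeta>0$ there is $c>0$ such that, for all large $n$, every $I$, and every nonempty $T\subset G$,
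\[ \prob\Bigl(\max_G|ZN|>(\rho+\zeta)n\Bigr)\le e^{-cn},\qquad
\prob\Bigl(\max_TZN<\rho\log|T|-\zeta n\Bigr)\le e^{-cn}. \]
\end{lemma}

An isolated switch at $x$ gives $|Zf(x)|=n+O(1)$. It therefore stands out from the noise when $\rho<1$, that is, when $\kappa<\kappa_c$.

\medskip
\begin{proof}
Set $\eta=\ell e^{-n}$. Since $q$ is odd, $|\widehat q(\lambda)|\le C\ell|\lambda|$. Moreover, $q(s)-s/(s^2+\eta^2)$ has total variation at most $C/\ell$, so
\[ \widehat q(\lambda)=-i\pi\,\mathrm{sgn}(\lambda)e^{-2\pi\eta|\lambda|}+O\bigl(1/(\ell|\lambda|)\bigr). \]
Thus $|\widehat q|^2S$ is within a bounded $L^1$ distance of $\pi^2\kappa|\lambda|^{-1}\ind_{\{1/\ell\le|\lambda|\le1/\eta\}}$. For distinct $x,x'\in G$ we obtain
\[ \E[ZN(x)^2]=\frac{\rho^2n}2+O(1),\qquad
\E[(ZN(x)-ZN(x'))^2]=\rho^2\log\frac{|x-x'|}\eta+O(1). \]
Since $|G|\le4e^n$, the first claim follows from a union bound.

For the second claim we use the classical fact (Biggins, 1976) that a branching random walk with $b$ children per vertex and centered Gaussian steps of variance $\sigma^2$ has expected maximum $(1+o(1))m\sigma\sqrt{2\log b}$ in generation $m$. Fix a large integer $b$, and then a large integer $L$. Number the points of $T$ in increasing order from $0$. Keep those whose numbers are $L\sum_{i<m}2d_i(2b)^i$ with digits $0\le d_i<b$, where $m\geq 0$ is maximal subject to $L(2b)^m\le|T|$. If $|T|<L$, take $m=0$.

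Two retained points whose highest differing digit is $d_i$ are at least $L(2b)^i\eta$ apart. For large $L$, the increment of $ZN$ between them has variance at least $\rho^2(i+1)\log b$. This is the variance of the corresponding increment of the branching random walk with $\sigma^2=\frac12\rho^2\log b$. The Sudakov--Fernique inequality yields $\E[\max_TZN]\ge\rho m\log b-o(n)$. For large $b$ and $n$ this is at least $\rho\log|T|-\zeta n/2$. Gaussian concentration of the maximum completes the proof.
\end{proof}

\subsection{The trace left by a change of action}

Call an interval $I$ \emph{balanced} for $u$ if $u_I\in[1/4,3/4]$. The next lemma is deterministic, and says that on a balanced interval one of the two statistics is large at many points. It is a local form of the identity of Stein and Weiss (1959), by which the distribution of the Hilbert transform of an indicator function depends only on the measure of the set. The use of Brownian motion for such questions goes back to Davis (1973).

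\begin{lemma}
\label{lemma:trace}
For every $\beta\in(1,1.01)$ there is $\delta>0$ with the following property. Let $\theta\in(0,0.01)$, let $n\ge n_0(\beta,\theta)$, and let $I$ be balanced for a measurable function $u:\dR\to\{0,1\}$. Then at least one of the following holds.
\begin{itemize}
\item[(1)] There are $y\ge\theta n$, a sign, and a nonempty set $T\subset G$ with $|T|\ge e^{n-\beta y}/n^2$, such that $\pm Zu\ge y-C$ on $T$.
\item[(2)] $Au\ge\delta n$ at $e^{n-2\theta n}$ or more points of $G$.
\end{itemize}
\end{lemma}

\begin{proof}
By scaling, assume that $I=[0,1]$. Let $E=\{u=1\}\cap[-2,3]$, and define on the upper half-plane
\[ F(z)=\int_E\frac{\rmd s}{s-z}=V(z)+iU(z). \]
Then $U/\pi$ is the Poisson integral of $\ind_E$, and $|F'(z)|\le\pi/\Imag z$. On the rectangle $R=(-1,2)\times(e^{-n},1)$ we have $|V(z)|\le C+\log(1/\Imag z)$. If $x\in[-1,2]$ is rounded down to $\bar x\in G$, then
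\begin{equation}
\label{equ:VZ}
V(x+ie^{-n})=Zu(\bar x)+O(1).
\end{equation}
Set $d=\frac\pi2(1-\frac1\beta)$. The function
\[ W=\cosh(\beta V)\cos(\beta(U-\pi/2))=\operatorname{Re}\cosh(\beta(F-i\pi/2)) \]
is harmonic, and vanishes where $U\in\{d,\pi-d\}$.

Let $\ell_0$ be a small negative power of $2$. Sliding an interval of length $\ell_0$ inside $I$, we find one that is balanced. Let $z_0$ lie at height $\ell_0$ above its center. Then $1/5\le U(z_0)\le\pi-1/5$, and so $W(z_0)\ge1/6$. Start a planar Brownian motion $B$ at $z_0$. Stop it at the first time $\tau$ at which it leaves $R$ or $U(B)$ leaves $(d,\pi-d)$. Let $D$ be the event that $B_\tau$ lies on the bottom of $R$.

On the other three sides of $R$ we have $|W|\le C(\Imag z)^{-\beta}\le C\Psi$, where
\[ \Psi(z)=\Imag z+\frac{\sin(\beta\arg(z+1))}{|z+1|^\beta}+\frac{\sin(\beta\arg(2-\bar z))}{|2-\bar z|^\beta}. \]
The function $\Psi$ is positive and harmonic in $R$, and $\Psi(z_0)\le C\ell_0$. These constants are absolute. Applying optional stopping to $W$ and to $\Psi$, we can therefore fix $\ell_0$ so that
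\begin{equation}
\label{equ:stop}
\E[\cosh(\beta V(B_\tau))\ind_D]\ge1/10.
\end{equation}
The point at which the unstopped motion first reaches height $e^{-n}$ has a density bounded by $C$.

Suppose that for some integer $y\ge\theta n$ and some sign, the set of $x\in[-1,2]$ with $\pm V(x+ie^{-n})\ge y$ has measure at least $e^{-\beta y}/n^2$. Then (1) holds by (\ref{equ:VZ}). Otherwise, since $|V|\le n+C$, the event $\{|V(B_\tau)|\ge\lceil\theta n\rceil\}$ contributes $O(1/n)$ to (\ref{equ:stop}). Hence
\[ \prob(D)\ge ce^{-\beta\theta n}, \]
and we show that this implies (2).

For $k\le n$ with $e^{-k}<\ell_0$, let $x_k+ie^{-k}$ be the point at which $B$ first reaches height $e^{-k}$. Then $x_{k+1}-x_k=(e^{-k}-e^{-k-1})\xi_k$, where the $\xi_k$ are independent standard Cauchy variables. Say that $l\ge k$ \emph{spoils} $k$ if $|\xi_l|>Le^{(l-k)/2}$. The numbers of indices spoiled by the different $l$ are independent, and each exceeds $m$ with probability at most $e^{-m/2}/L$. For a large constant $L$, the exponential Markov inequality with parameter $1/4$ shows that more than $n/4$ indices are spoiled with probability at most $e^{-n/32}$. An unspoiled $k$ satisfies $|x_k-x_n|\le2Le^{-k}$.

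Since $\beta\theta<1/32$, with probability at least $ce^{-\beta\theta n}$ the event $D$ occurs and at least $2n/3$ indices $k$ satisfy
\[ |x_k-\bar x_n|\le(2L+1)e^{-k},\qquad d\le U(x_k+ie^{-k})\le\pi-d. \]
Normalize the Poisson kernel at $x_k+ie^{-k}$ to have mass $\pi$. It is bounded by $e^k$, and for a suitable integer $p=p(\beta)$ its mass outside $J_{k-p}(\bar x_n)$ is at most $d/2$. So both $E$ and its complement meet this interval in a set of measure at least $de^{-k}/2$. For $k>p$ this gives $a(u,J_{k-p}(\bar x_n))\ge2\delta$, with $\delta=\delta(\beta)>0$. Thus $Au(\bar x_n)\ge\delta n$ when $n$ is large. Each value of $\bar x_n$ has probability at most $Ce^{-n}$, and (2) follows.
\end{proof}

In the rest of this subsection and in the next one, we fix $t>0$ and let $f$ be any jointly measurable $\{0,1\}$-valued process on $\dR$ that vanishes at negative times and is independent of $N$. Let $\nu$ be Bard's \emph{posterior}, namely, the conditional law of $f|_{[0,t)}\in L^1[0,t)$ given $\calX_t$. For a Borel set $B\subset L^1[0,t)$ with $\nu(B)>0$, let $m_B$ be the mean of $\nu(\cdot\mid B)$. Functions on $[0,t)$ are extended by $0$ to negative times.

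An \emph{interval of level $j$} is a dyadic interval $I\subset[0,t)$ of length $2^{-j}$ such that the closure of $5I$ lies in $(-\infty,t)$. The next lemma says that Bard can mark all small balanced intervals, and that near a marked interval no conditional mean stays close to $1$.

\begin{lemma}
\label{lemma:mark}
Let the noise be standard with constant $\kappa<\kappa_c$. There are constants $K$ and $\ep\in(0,1)$, and an $\calX_t$-measurable family of \emph{marked} intervals, such that the following hold almost surely.
\begin{itemize}
\item[(i)] For all large $j$, the posterior gives probability at least $1-4^{-j}$ to the functions all of whose balanced intervals of level at least $j$ are marked.
\item[(ii)] If $\nu(B)>0$, then for all large $j$ and every marked $I$ of level $j$ there is an interval $J\subset5I$ with $|J|\ge e^{-Kj}|I|$ and $(m_B)_J\le1-\ep$.
\end{itemize}
\end{lemma}

\begin{proof}
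Since $\rho<1$, we can choose $\beta\in(1,1.01)$ with $\rho\beta<1$. Let $\delta$ be given by Lemma~\ref{lemma:trace}, and let $c_0$ be the constant that Lemma~\ref{lemma:Q} associates with $\delta/4$. Fix $0<\theta<\min\{0.01,c_0/4\}$, and set $\zeta=(1-\rho\beta)\theta/5$. For intervals of level $j$ we take $n=Kj$, where $K$ is a large integer.

Call $I$ \emph{regular} if $\max_G|ZX-Zf|\le(\rho+\zeta)n$ and
\[ \Bigl|\sum_{k=1}^nQ_{J_k(x)}-Af(x)\Bigr|\le\frac{\delta n}4 \]
at all but at most $e^{n-3\theta n}$ points $x\in G$. This property depends only on $f|_{[0,t)}$ and $\calX_t$. By Lemmas~\ref{lemma:Q} and~\ref{lemma:Z} and Markov's inequality, it fails with probability at most $e^{-cn}$. Mark $I$ if one of the following holds:
\begin{itemize}
\item[(M1)] $\max_G|ZX|\ge(\rho+3\zeta)n$;
\item[(M2)] $\sum_{k=1}^nQ_{J_k(x)}\ge3\delta n/4$ at $\frac12e^{n-2\theta n}$ or more points $x\in G$.
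\end{itemize}

Condition on $f$, and let $I$ be balanced for $f$. In case (1) of Lemma~\ref{lemma:trace}, the set $T$ does not depend on the noise. By Lemma~\ref{lemma:Z} and the symmetry of $N$, with probability at least $1-e^{-cn}$,
\[ \max_G|ZX|\ge y-C+\rho(n-\beta y-2\log n)-\zeta n\ge(\rho+3\zeta)n. \]
Here we used $(1-\rho\beta)y\ge5\zeta n$. In case (2), condition (M2) holds whenever $I$ is regular.

Let $D_j$ be the event that some interval of level at least $j$ is irregular, or is balanced and unmarked. There are at most $t2^j$ intervals of level $j$, so for large $K$ we have $\prob(D_j)\le C16^{-j}$. Hence $\sum_j4^j\prob(D_j\mid\calX_t)<\infty$ almost surely, which proves (i).

To prove (ii), take $j$ so large that $\prob(D_j\mid\calX_t)\le\nu(B)/2$, and let $I$ be a marked interval of level $j$. Under $\nu(\cdot\mid B)$, the functions $u$ for which $I$ is regular have probability at least $1/2$. If (M1) holds at the point $x$, each such $u$ satisfies $|Zu(x)|\ge2\zeta n$, and so $Au(x)\ge cn$ by (\ref{equ:ZA}). If (M2) holds, each such $u$ satisfies $Au\ge\delta n/2$ on at least half of the points that appear in (M2). In both cases there is $x\in G$ with
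\[ \int Au(x)\,\nu(\rmd u\mid B)\ge\ep n, \]
where $\ep>0$ does not depend on $B$. By concavity, $a(m_B,J_k(x))\ge\ep$ for some $k\le n$. Take $J=J_k(x)$.
\end{proof}

\subsection{Exact recovery below the threshold}

Fix a countable base $\mathcal B$ for the topology of $L^1[0,t)$. The next lemma is proved by differentiating the mean square error with respect to the signal-to-noise ratio. This computation is familiar from estimation theory (Guo, Wu, Shamai, and Verd\'u, 2011) and from stochastic localization (Eldan, 2013).

\begin{lemma}
\label{lemma:smooth}
Let $S$ be standard. For almost every $r\in(0,1)$, the following holds almost surely under the noise with density $S/r$. For all $B,B'\in\mathcal B$ of positive posterior probability, $m_B-m_{B'}$ coincides on $(-\infty,t)$ with an element of $H$.
\end{lemma}

\begin{proof}
Let $(W_r)_{r\ge0}$ be a process with independent Gaussian increments, independent of $f$, such that $W_r$ is a noise with density $rS$. The signal $X^r=f+W_r/r$ has noise with density $S/r$. Let $\calG_r$ be generated by the restrictions of $X^{r'}$, $r'\le r$, to $(-\infty,t)$. The differences $X^{r'}-X^r$, $r'\leq r$, are independent of $(f,W_r)$. Hence conditioning on $\calG_r$ yields the posterior that corresponds to $X^r$.

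Fix $B\in\mathcal B$, and let $\xi$ be the indicator of $\{f|_{[0,t)}\in B\}$. The function $e(r)=\E[\Var(\xi\mid\calG_r)]$ is nonincreasing, hence differentiable almost everywhere. Let $r$ be a point of differentiability. Let $(\varphi_i)$ be a sequence in $C_c^\infty(-\infty,t)$ that is orthonormal for the squared norm $\int|\widehat\varphi|^2S$ and whose span is dense in $L^2(-\infty,t)$. Set $c_i=\Cov(\xi,f(\varphi_i)\mid\calG_r)$. For $\eta>0$ the variables
\[ \Delta_i=\eta\bigl(f(\varphi_i)-\E[f(\varphi_i)\mid\calG_r]\bigr)+(W_{r+\eta}-W_r)(\varphi_i) \]
are $\calG_{r+\eta}$-measurable. Estimating $\xi$ by $\E[\xi\mid\calG_r]+\sum_{i\le k}c_i\Delta_i$, we get for each fixed $k$
\[ e(r+\eta)\le e(r)-\eta\,\E\Bigl[\sum_{i\le k}c_i^2\Bigr]+O(\eta^2). \]
Therefore $\E[\sum_ic_i^2]\le-e'(r)<\infty$.

Let $m$ be the mean of $\nu$. When $\nu(B)>0$ we have $c_i=\nu(B)\int(m_B-m)\varphi_i$. So, almost surely, the functional $\varphi\mapsto\int(m_B-m)\varphi$ on $C_c^\infty(-\infty,t)$ is continuous for the norm $(\int|\widehat\varphi|^2S)^{1/2}$. Since $S\le C/(1+|\lambda|)$, the Hahn--Banach theorem shows that it is represented by an element of $H$. The claim follows because $\mathcal B$ is countable.
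\end{proof}

\begin{proposition}
\label{proposition:recovery}
Suppose that $\kappa_+<\kappa_c$. Let $f$ be a jointly measurable $\{0,1\}$-valued process that vanishes at negative times and is independent of the noise. Then, for every $t>0$, the element $f|_{[0,t)}$ of $L^1[0,t)$ is almost surely equal to an $\calX_t$-measurable one.
\end{proposition}

\begin{proof}
By adding noise, we may assume that the noise is standard with a constant $\kappa<\kappa_c$ and that the conclusion of Lemma~\ref{lemma:smooth} holds. Fix a signal for which the conclusions of Lemmas~\ref{lemma:mark} and~\ref{lemma:smooth} hold, and suppose that $\nu$ is not a point mass.

The support of $\nu$ then contains two $\{0,1\}$-valued functions $u$ and $u'$ such that, for some $t'<t$, the set $\{u=1,u'=0\}\cap(0,t')$ has positive measure. For sufficiently small neighborhoods $B,B'\in\mathcal B$ of $u$ and $u'$, the function $h=m_B-m_{B'}$ satisfies
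\begin{equation}
\label{equ:large}
h>1-\ep/4\quad\text{on a subset of $(0,t')$ of positive measure.}
\end{equation}
Extend $h$ to an element of $H$. By truncation we may assume that $|h|\le1$. Note that $h=0$ at negative times and that $h\le m_B$ on $(-\infty,t)$. Let $O_j$ be the union of the marked intervals of level at least $j$. From here on, constants may depend on the signal, on $B$, and on $B'$.

\medskip
\noindent\emph{Step 1. For large $j$ there is a compact set $\Sigma_j\subset\dR$ of measure at most $C2^{-j}$ such that $h\in\Sigma_j$ a.e.\ on $(-\infty,t')\setminus O_j$.}

Let $u$ be one of the functions in Lemma~\ref{lemma:mark}(i), and let $s\in[0,t')\setminus O_j$. No dyadic interval of length at most $2^{-j}$ that contains $s$ is balanced for $u$. A mean cannot pass from above $3/4$ to below $1/4$, or conversely, when an interval is halved. By Lebesgue's differentiation theorem, for a.e.\ such $s$ the value $u(s)$ is therefore the integer nearest to $u_I$, where $I$ is the interval of level $j$ that contains $s$.

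Integrating under $\nu(\cdot\mid B)$ and $\nu(\cdot\mid B')$, we find that $h(s)$ is within $C4^{-j}$ of a number that depends only on $I$. There are at most $t2^j$ such numbers. Let $\Sigma_j$ be the union of their closed $C4^{-j}$-neighborhoods and of $\{0\}$.

\medskip
\noindent\emph{Step 2. There are $w_j\in H$ with $0\le w_j\le1$ and $\|w_j\|_H\to0$ such that $w_j=1$ a.e.\ on $O_j\cap\{h>1-\ep/4\}$.}

Consider first the marked intervals $I$ of level $k(I)\ge j$ that satisfy $h_{5I}>1-\ep/2$. Lemma~\ref{lemma:mark}(ii) provides $J\subset5I$ with $h_J\le1-\ep$. Take a chain of at most $Ck(I)$ intervals that starts with $5I$ and ends with an interval that contains $J$ and has length at most $e|J|$. If $J''\subset J'$ and $|J'|\le e|J''|$, then $(h_{J''}-h_{J'})^2\le e\Var_{J'}(h)$. The Cauchy--Schwarz inequality and (\ref{equ:chain}) give
\[ \ep^2/4\le Ck(I)\,\calE(h;5I). \]
By Vitali's covering lemma, there is a subfamily for which the intervals $5I$ are disjoint and the intervals $25I$ cover all the intervals under consideration. Summing over this subfamily,
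\[ \sum_I\frac1{k(I)}\le C\iint_{|s-s'|\le5\cdot2^{-j}}\frac{(h(s)-h(s'))^2}{(s-s')^2}\,\rmd s\,\rmd s'\longrightarrow0
\quad\text{as } j\to\infty. \]
Let $s_I$ be the center of $I$. The logarithmic cutoff
\[ s\mapsto\min\Bigl\{1,\frac{\log_+(1/|s-s_I|)}{\log(1/|25I|)}\Bigr\} \]
equals $1$ on $25I$, and its squared norm in $H$ is at most $C/k(I)$. Let $w_j'$ be the supremum of these cutoffs over the subfamily. Its squared norm is at most the sum of their squared norms, so $\|w_j'\|_H\to0$.

To handle the remaining marked intervals, write $h=h_0+h_1$, where $h_0\in C_c^\infty(\dR)$ and $\|h_1\|_H$ is small. Let $M$ be the uncentered Hardy--Littlewood maximal operator. It is sublinear, commutes with translations, and is bounded on $L^2$. Hence it is bounded on $H$, as in Kinnunen (1997). Suppose that $I$ has level at least $j$, that $h_{5I}\le1-\ep/2$, and that $s\in I$ satisfies $h(s)>1-\ep/4$. For large $j$, the uniform continuity of $h_0$ gives $|h_1(s)|+|(h_1)_{5I}|\ge\ep/8$. So $Mh_1\ge\ep/16$ at almost every such $s$. Set $w_j=\min\{1,w_j'+16Mh_1/\ep\}$, and let $\|h_1\|_H$ tend to $0$ sufficiently slowly with $j$.

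\medskip
\noindent\emph{Step 3. The contradiction.}

The pairing $\langle\phi',\psi\rangle$, where $\phi'$ is the distributional derivative, is continuous on $H\times H$. If $\Theta$ is smooth with $\Theta(0)=0$, and $\psi\in H$ is bounded, then
\begin{equation}
\label{equ:chainrule}
\langle\Theta(h)',\psi\rangle=\langle h',\Theta'(h)\psi\rangle.
\end{equation}
Indeed, this holds for mollifications $h^\eta$ of $h$. These converge to $h$ strongly in $H$, while $\Theta(h^\eta)$ and $\Theta'(h^\eta)\psi$ are bounded in $H$ and converge weakly.

Let $\Phi$ be smooth, with $\Phi=0$ on $(-\infty,1-\ep/4]$ and $\Phi>0$ elsewhere. Fix $\varphi\in C_c^\infty(-\infty,t')$, and set
\[ \psi=\varphi\,\Phi'(h),\qquad\psi_j=(1-w_j)\psi. \]
Then $\psi_j=0$ a.e.\ on $O_j$. Moreover, $\psi_j\to\psi$ in $H$. Indeed, $w_j\psi\to0$ in $L^2$, and
\[ \calE(w_j\psi;\dR)\le2\|\psi\|_\infty^2\calE(w_j;\dR)+2\iint w_j(s)^2\frac{(\psi(s)-\psi(s'))^2}{(s-s')^2}\,\rmd s\,\rmd s', \]
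where the last term tends to $0$ by dominated convergence.

Since the measure of $\Sigma_j$ tends to $0$, there are smooth functions $\Theta_j$ that converge uniformly to the identity and satisfy $\Theta_j(0)=0$, $0\le\Theta_j'\le1$, and $\Theta_j'=0$ on $\Sigma_j$. The functions $\Theta_j(h)$ are bounded in $H$ and converge weakly to $h$. By Step~1, $\Theta_j'(h)\psi_j=0$ a.e. Using (\ref{equ:chainrule}) twice,
\[ 0=\langle h',\Theta_j'(h)\psi_j\rangle=\langle\Theta_j(h)',\psi_j\rangle\longrightarrow\langle h',\psi\rangle=\langle\Phi(h)',\varphi\rangle. \]
Since $\varphi$ is arbitrary, $\Phi(h)$ is constant on $(-\infty,t')$. It vanishes at negative times, so it vanishes on $(0,t')$. This contradicts (\ref{equ:large}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(a)]
For almost every $(\omega,t)$, the value $f(t)$ is the limit of the means of $f$ on $[t-\eta,t)$ as $\eta\to0$. By Proposition~\ref{proposition:recovery}, $p_t\in\{0,1\}$ almost surely for almost every $t$. The claim follows from (\ref{equ:best}).
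\end{proof}

\subsection{Bard's advantage at every finite intensity}

We will use the following device, known in statistics as data fission (Leiner, Duan, Wasserman, and Ramdas, 2021). Let $N_1,\dots,N_m$ be independent copies of $N$, with mean $\bar N$. The signals $X+\sqrt m(N_i-\bar N)$, $i\le m$, are observations of $f$ through \emph{independent} noises with density $mS$. We call them \emph{copies} of the signal. Bard uses one copy to find the time scale on which $f$ last varied, and further copies to estimate the value at which it settled.

\medskip
\begin{proof}[Proof of Theorem~\ref{theorem:main}(b)]
Assume that the noise is standard. Since Bard can add a known function to the signal, we may redefine $f$ to be $1$ on $[-2,-1]$. For $t\in[0,1)$ and $k\ge0$ set
\[ J_k=[t-4e^{-k},t],\qquad x_k=f_{J_k},\qquad a_k=x_k(1-x_k),\qquad d_k=\min\{x_k,1-x_k\}. \]
Then $x_0\in[1/4,1/2]$, and $x_k\to f(t)$ for almost every $t$. Fix $\eta\in(0,1/8)$. Let $k_1$ and $k_2$ be the first indices at which $d_k\le\eta$ and $d_k\le\eta^3$, respectively, so that $1\le k_1\le k_2$. Call $t$ \emph{good} if $x_k\to f(t)$,
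\[ |x_k-f(t)|\le1/4\ \text{ for all }k\ge k_1,\qquad\text{and}\qquad d_k\le\eta^2\ \text{ for all }k\ge k_2. \]

For every $\omega$, the times that are not good have measure at most $C\eta$, with an absolute constant $C$. To see this, let $O$ be the union of the open intervals $J\subset[-4,1]$ with $f_J\le\alpha$. Every finite family of intervals has a subfamily with the same union that covers each point at most twice, so $\int_Of\le10\alpha$. If $x_k\le\alpha$ and $x_{k'}>\alpha'$ for some $k'\ge k$, then $M(f\ind_O)(t)>\alpha'$. By the maximal inequality, such times have measure at most $C\alpha/\alpha'$. Apply this to $f$ and to $1-f$, with $(\alpha,\alpha')=(\eta,1/4)$ and $(\eta^3,\eta^2)$.

Split the signal into two copies. Using the first one, let $L$ be the smallest maximizer of
\[ l\mapsto\sum_{0\le k<l}(Q_{J_k}-\eta/4), \]
and set $L=0$ if there is none. Suppose that $t$ is good. Then $a_k\ge\eta/2$ for $k<k_1$, and $a_k\le\eta/8$ for $k\ge k_2$. By Lemma~\ref{lemma:Q}, a maximizer exists almost surely. If $L=k_1-n$, the errors $e_{J_k}$ with $k_1-n\le k<k_1$ sum to at most $-\eta n/4$. If $L=k_2+n$, those with $k_2\le k<k_2+n$ sum to at least $\eta n/8$. By the same lemma, there is an integer $R$, depending only on $\eta$ and $S$, such that
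\begin{equation}
\label{equ:L}
k_1-R<L<k_2+R
\end{equation}
with probability at least $1-\eta$, given $f$.

Set $k=\max\{L-R,0\}$ and $k'=L+R$. Choose an integer $p$ with $(1-\eta^3/2)^p\le1/2$, and define
\[ P=\bigl(1-(1-a_k)^p\bigr)(2x_{k'}-1)\in[-1,1]. \]
If $t$ is good and (\ref{equ:L}) holds, then $k<k_2$ and $k'>k_1$. Hence $a_k\ge\eta^3/2$, and $P\cdot(2f(t)-1)\ge1/4$.

We next construct an unbiased estimator of $P$. Let $b_k=a_k(1-2x_k)$ be the third central moment of $f$ on $J_k$. The polynomial $1-(1-a_k)^p$ is divisible by $a_k$, and
\[ a_k(2x_{k'}-1)=-b_k+2a_k(x_{k'}-x_k). \]
So $P$ is a fixed polynomial in $a_k$, $b_k$, and $x_{k'}-x_k$. Split the second copy of the signal into further copies $X^1,X^2,\dots$, whose number depends only on $p$. The means over $J_k$ of
\[ \prod_{i=1}^2(X^i-X^i_{J_k})\qquad\text{and}\qquad\prod_{i=1}^3(X^i-X^i_{J_k}), \]
defined as $L^2$ limits of mollifications, are unbiased estimators of $a_k$ and $b_k$. Their second moments are at most the mean of $(1+C|\Gamma_{kk}|)^3$ over $J_k\times J_k$. This is bounded uniformly in $k$, by (\ref{equ:kernel}) and scaling, since centering removes the constant $\log|J_k|$. For the same reason, the unbiased estimator $X^1_{J_{k'}}-X^1_{J_k}$ of $x_{k'}-x_k$ has a second moment bounded in terms of $R$.

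Using fresh copies for every factor of every monomial, we obtain a variable $T$ with $\E[T\mid f,L]=P$ and $\E[T^2]\le C$. It is a function of the signal before time $t$ and of independent randomness. Therefore
\[ \frac14-2\eta-2\prob(t\text{ is not good})\le\E[T(2f(t)-1)]=\E[T(2p_t-1)]\le C\sqrt{\E|2p_t-1|}. \]
For a sufficiently small absolute $\eta$, the integral of the left-hand side over $t$ is at least $1/8$. Hence $\int_0^1\E|2p_t-1|\,\rmd t\ge c$, where $c>0$ does not depend on $f$. The claim follows from (\ref{equ:best}).
\end{proof}

\subsection{Hiding above the threshold}

Let $0<\kappa<\kappa_-$. For a sufficiently large $\Lambda$ we have $S\ge S_0$, where $S_0(\lambda)=\kappa/(\Lambda+|\lambda|)$. Set
\[ \sigma^2=\frac1{2\pi^2\kappa}, \]
so that $\sigma^2<2$ exactly when $\kappa>\kappa_c$. For a random $u\in L^2(\dR)$ that is independent of $N$, let $d(u)\in[0,1]$ be the total variation distance between the laws of $u+N$ and $N$. Reducing the noise can only increase $d(u)$, so we bound it under $S_0$.

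Set $\langle u,u'\rangle_n=\int_{|\lambda|\le e^n}\widehat u\,\overline{\widehat{u'}}/S_0$. Consider the $\sigma$-algebra generated by the frequencies $|\lambda|\le e^n$ of the signal. By the Cameron--Martin formula, on this $\sigma$-algebra a deterministic shift $u$ has likelihood ratio
\[ e_n(u)=\exp\bigl(Y_n(u)-\tfrac12\langle u,u\rangle_n\bigr). \]
Under pure noise, $Y_n$ is a centered Gaussian field with covariance $\langle\cdot,\cdot\rangle_n$ and with independent increments in $n$. The likelihood ratio $L_n$ of a random shift is the average of $e_n(u)$ under the law of $u$, and
\[ d(u)=\lim_{n\to\infty}\tfrac12\E|L_n-1|=1-\lim_{n\to\infty}\E[\min\{L_n,1\}]. \]
The next proof is the usual truncated second moment argument for multiplicative chaos; see Berestycki (2017).

\medskip
\begin{proof}[Proof of Theorem~\ref{theorem:main}(c)]
Take $\kappa\in(\kappa_c,\kappa_-)$. Let $\psi$ be the product of $\ind_{[0,\infty)}$ and a function in $C_c^\infty(\dR)$ that equals $1$ on $[0,1]$. Let $u=\psi(\cdot-U)$, where $U$ is uniform on $[0,1/2]$. Write $Y_n(x)$ and $e_n(x)$ for the quantities that correspond to $\psi(\cdot-x)$. At infinity, $|\widehat\psi|^2/S_0=\sigma^2/(2|\lambda|)+O(\lambda^{-2})$. Hence $Y_n(x)$ has variance $v_n=\sigma^2n+O(1)$, and
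\[ \Cov\bigl(Y_n(x)-Y_m(x),Y_n(x')-Y_m(x')\bigr)\le C\quad\text{if $m\le n$ and $|x-x'|\ge e^{-m}$.} \]

Choose $\eta>0$ with $\sigma^2/2+\eta<1$. Let $D_n(x)$ be the event that $Y_k(x)\le v_k+\eta k+R$ for all $0\le k\le n$. Let $\widetilde L_n\le L_n$ be the average of $e_n(x)\ind_{D_n(x)}$ over $x\in[0,1/2]$. Under the measure with density $e_n(x)$, the variable $Y_k(x)-v_k$ is centered Gaussian with variance $v_k$. So for large $R$, a union bound gives $\E[\widetilde L_n]\ge1/2$ for all $n$.

Given $x\neq x'$, set $m=\min\{n,\lceil\log(1/|x-x'|)\rceil\}$. On $D_n(x)$ we have $e_m(x)\le Ce^{(\sigma^2/2+\eta)m}$. Since $\E[e_m(x')]=1$, the independence of increments and the covariance bound give
\[ \E[e_n(x)\ind_{D_n(x)}e_n(x')]\le C|x-x'|^{-\sigma^2/2-\eta}. \]
Thus $\E[\widetilde L_n^2]\le C$. The Paley--Zygmund inequality yields $\E[\min\{L_n,1\}]\ge c$, and so $d(u)\le1-c$.

Let Aqua toss a fair coin, and choose accordingly $f=0$ or $f=\ind_{[U,1)}$. The latter coincides with $u$ before time $1$. At every $t\in[1/2,1)$ Bard has to guess the outcome of the coin, and she errs with probability at least $c/2$. Hence $v(S)\le1-c/4$.
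\end{proof}

\begin{lemma}
\label{lemma:pulse}
Suppose that $\kappa_-=\infty$, and fix $\ep\in(0,1/4)$. Let $u_\delta$ be the indicator of $[\delta U,\delta(1-U'))$, where $U$ and $U'$ are independent and uniform on $[0,\ep]$. Then $d(\alpha u_\delta)\to0$ as $\delta\to0$, for every $\alpha\in\dR$.
\end{lemma}

\begin{proof}
By scaling $S$, assume that $\alpha=1$. Take $\kappa$ so large that $\sigma^2<1$. Let $u=\ind_{[a,b)}$ and $u'=\ind_{[a',b')}$ be independent copies of $u_\delta$. The real part of $4\pi^2\lambda^2\widehat u\,\overline{\widehat{u'}}$ is
\[ \cos2\pi\lambda(a-a')+\cos2\pi\lambda(b-b')-\cos2\pi\lambda(a-b')-\cos2\pi\lambda(b-a'). \]
Since $\int_0^{e^n}(1-\cos2\pi\lambda x)\,\rmd\lambda/\lambda=\log(1+e^n|x|)+O(1)$, we get
\[ \langle u,u'\rangle_n\le\sigma^2\Bigl(C+\log\frac{\delta^2}{|a-a'||b-b'|}\Bigr)+\frac{\Lambda\delta}\kappa, \]
with an absolute constant $C$. Therefore, for every $n$,
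\[ \E[L_n^2]=\E[\exp\langle u,u'\rangle_n]\le e^{C\sigma^2+\Lambda\delta/\kappa}\bigl(\E|U-U'|^{-\sigma^2}\bigr)^2. \]
Let $\delta\to0$ and then $\kappa\to\infty$. The right-hand side tends to $1$, and the claim follows because $(\E|L_n-1|)^2\le\E[L_n^2]-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(d)]
Aqua divides $[0,1)$ into cells of length $\delta$. Independently in each cell, she tosses a fair coin and plays either $0$ or a translate of a fresh copy of $u_\delta$. Except for a fraction $2\ep$ of the cell, $f(t)$ equals the outcome of the coin. Even if Bard is shown the entire signal and the play in all other cells, she guesses this outcome with probability at most $(1+d(u_\delta))/2$. By Lemma~\ref{lemma:pulse}, $v(S)\le1/2+2\ep$ for every $\ep$. The inequality $v(S)\ge1/2$ follows from (\ref{equ:best}).
\end{proof}

\section{Continuous-Time Repeated Games with Noisy Monitoring}
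\label{section:repeated}

Consider a repeated game in continuous time between Aqua and Bard, with finite action sets $A^{\rm Aqua}$ and $A^{\rm Bard}$ and discount rate $r>0$. A \emph{control} of a player is a measurable function from $\dR_+$ to her action set. Under the controls $u$ of Aqua and $b$ of Bard, Bard's payoff is
\[ \int_0^\infty re^{-rt}g^{\rm Bard}(u_t,b_t)\,\rmd t. \]

Aqua's actions are encoded by a one-to-one map $y:A^{\rm Aqua}\to\{0,1\}^m$. Bard privately observes the signal $y(u)+N$, where $y(u)=0$ at negative times and the $m$ coordinates of $N$ are independent noises with density $S$. Aqua observes Bard's control either exactly or through a signal of the same kind, whose noise is independent of $N$. In \emph{Matching Pennies}, both action sets are $\{0,1\}$, the map $y$ is the identity, and $g^{\rm Bard}$ is $1$ if the actions agree and $0$ otherwise.

We use the strategies of Rainer and Solan (2023), with a player's observation in place of her opponent's control.

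\begin{definition}[mixed strategies with delay]
A \emph{mixed strategy with delay} consists of a private random element, a grid $0=t_0<t_1<\cdots$ that tends to infinity and is a measurable function of that element, and a measurable rule. The rule determines the player's control on each $[t_k,t_{k+1})$ from the random element and from her observation before time $t_k$.
\end{definition}

The random elements and the noises are independent. By induction along the union of the two grids, a pair of strategies determines the play. Bard's \emph{minmax value} $\overline v$ is the infimum over Aqua's strategies of the supremum of Bard's expected payoff over her own strategies. We compare it with the two minmax values of the one-shot game,
\[ v_{\rm pure}=\min_{a\in A^{\rm Aqua}}\max_{b\in A^{\rm Bard}}g^{\rm Bard}(a,b),\qquad
v_{\rm mixed}=\min_{x\in\Delta(A^{\rm Aqua})}\max_{b\in A^{\rm Bard}}g^{\rm Bard}(x,b). \]

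\begin{theorem}
\label{theorem:repeated}
In the repeated game described above:
\begin{itemize}
\item[(a)] If $\kappa_+<\kappa_c$, then $\overline v=v_{\rm pure}$.
\item[(b)] If $\kappa_-=\infty$, then $\overline v=v_{\rm mixed}$.
\item[(c)] In Matching Pennies, if $\kappa_->\kappa_c$, then $\overline v<v_{\rm pure}=1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) A constant action of Aqua shows that $\overline v\le v_{\rm pure}$. For the converse, fix a strategy of Aqua. Her play may now depend on $N$ through Bard's actions, so Proposition~\ref{proposition:recovery} does not apply to it directly.

Let $\mathcal D$ be the countable set of Bard's controls that have finitely many switches, all at dyadic times. For $b\in\mathcal D$, let $u^b$ be Aqua's random control against the deterministic control $b$. The family $(u^b)_{b\in\mathcal D}$ is independent of $N$. Draw $b$ independently from a distribution with full support on $\mathcal D$, and apply Proposition~\ref{proposition:recovery} to each coordinate of $y(u^b)$. For every dyadic $t$ we obtain a measurable function of the signal before time $t$ that, almost surely and \emph{simultaneously for all $b\in\mathcal D$}, returns $u^b|_{[0,t)}$ when it is applied to $y(u^b)+N$. Hence, as long as Bard's realized control lies in $\mathcal D$, she knows Aqua's past play at every dyadic time.

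The rest follows the idea of Rainer and Solan (2023). Fix $\ep>0$ and an integer $T$ with $e^{-rT}<\ep$. Divide $[0,T)$ into dyadic cells of length $\delta$, and call a cell \emph{quiet} if its interior contains no point of Aqua's grid. For small $\delta$, the expected total length of the cells that are not quiet is less than $\ep$.

Suppose that Bard's strategy is defined up to the beginning of some cell. Let $b\in\mathcal D$ be her random control so far, continued by a fixed action. If the cell is quiet, Aqua's control on it is $u^b$, whatever Bard does there. Divide the cell into $2^p$ equal parts. On each part but the first, let Bard predict the action that Aqua used most in the preceding part, and play a best reply to it. For a fixed measurable control, the measure of the times at which this prediction fails tends to $0$ as $p\to\infty$, by Lebesgue's differentiation theorem. The law of $u^b$ does not depend on $p$, so we can choose $p$ for which the expected failure time against $u^b$ is less than $\ep\delta/T$.

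After time $T$, Bard plays a fixed action. Her control then always lies in $\mathcal D$. Before $T$ she plays a best reply to Aqua's current action, except on a set of expected measure at most $2\ep$. Her payoff is therefore at least $v_{\rm pure}-C\ep$, where $C$ depends only on $r$ and $g^{\rm Bard}$.

(b) Against a given strategy of Aqua, let Bard draw her action independently in each cell of length $\delta$, according to a maxmin mixed action. On a quiet cell Aqua's control is independent of this draw. Letting $\delta\to0$ and using the minmax theorem, we get $\overline v\ge v_{\rm mixed}$.

For the converse, fix $\ep\in(0,1/4)$ and an action $a_0$ of Aqua. In the cell $[i\delta,(i+1)\delta)$, Aqua draws $a_i$ from a minmax mixed action. She plays $a_i$ on $[\delta(i+U_i),\delta(i+1-U_i'))$ and $a_0$ on the rest of the cell. Here $U_i$ and $U_i'$ are uniform on $[0,\ep]$, and all draws are independent. Given the draws in the other cells, Bard's signal is the sum of a known function, the noise, and a translate of $(y(a_i)-y(a_0))u_\delta$. The law of $N$ is invariant under orthogonal transformations of $\dR^m$, so Lemma~\ref{lemma:pulse} applies. It shows that, up to $o(1)$ in total variation as $\delta\to0$, the law of the signal does not depend on $a_i$. Bard's expected instantaneous payoff is thus at most $v_{\rm mixed}+o(1)$, except on a fraction $2\ep$ of each cell. Let $\delta\to0$ and then $\ep\to0$.

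(c) Aqua plays on $[0,1)$ the random function from the proof of Theorem~\ref{theorem:main}(c), and a fixed action afterwards.
\end{proof}

Applying the theorem to both players gives the following conclusion.

\begin{corollary}
Consider a finite zero-sum repeated game in continuous time in which each player privately observes the other through an independent noise, as above. If both noises satisfy $\kappa_+<\kappa_c$, the game has a value in mixed strategies with delay if and only if the one-shot game has a saddle point in pure actions. If both satisfy $\kappa_-=\infty$, the game has a value, which equals the value in mixed actions of the one-shot game.
\end{corollary}

\begin{remark}
Theorem~\ref{theorem:repeated}(a) holds for any finite number of players, provided that the noises of Bard's opponents are independent of her own. The opponents' strategies combine into a single mixed strategy with delay, whose grid is the union of their grids, and the upper bound uses only a constant profile of pure actions.
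\end{remark}

\begin{remark}
Three questions are left open: the behavior at $\kappa=\kappa_c$, the exact value of $v(S)$ for $\kappa_c<\kappa<\infty$, and whether Theorem~\ref{theorem:main}(b) carries over to repeated Matching Pennies, where Aqua can react to Bard's guesses.
\end{remark}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arias-Castro, E., Cand\`es, E.J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36.
\item Aru, J. and Junnila, J. (2020). Reconstructing the base field from imaginary multiplicative chaos. arXiv:2006.05917.
\item Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.} 22.
\item Bergin, J. and MacLeod, W.B. (1993). Continuous time repeated games. \emph{Internat. Econom. Rev.} 34.
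\item Bernard, B. and Frei, C. (2016). The folk theorem with imperfect public information in continuous time. \emph{Theoret. Econ.} 11.
\item Biggins, J.D. (1976). The first- and last-birth problems for a multitype age-dependent branching process. \emph{Adv. in Appl. Probab.} 8.
\item Buckdahn, R., Li, J., and Quincampoix, M. (2014). Value in mixed strategies for zero-sum stochastic differential games without Isaacs condition. \emph{Ann. Probab.} 42.
\item Cardaliaguet, P. (2007). Differential games with asymmetric information. \emph{SIAM J. Control Optim.} 46.
\item Davis, B. (1973). On the distributions of conjugate functions of nonnegative measures. \emph{Duke Math. J.} 40.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.
\item Garban, C. and Sep\'ulveda, A. (2020). Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284.
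\item Guo, D., Wu, Y., Shamai, S., and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57.
\item Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9.
\item Kinnunen, J. (1997). The Hardy--Littlewood maximal function of a Sobolev function. \emph{Israel J. Math.} 100.
\item Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2021). Data fission: splitting a single data point. arXiv:2112.11079.
\item Lev, N., Peled, R., and Peres, Y. (2013). Separating signal from noise. arXiv:1312.6843.
\item Rainer, C. and Solan, E. (2023). Guessing a random function and repeated games in continuous time. arXiv:2311.15048.
\item Sannikov, Y. (2007). Games with imperfectly observable actions in continuous time. \emph{Econometrica} 75.
\item Shamov, A. (2016). On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270.
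\item Simon, L.K. and Stinchcombe, M.B. (1989). Extensive form games in continuous time: pure strategies. \emph{Econometrica} 57.
\item S\^{\i}rbu, M. (2014). On martingale problems with continuous-time mixing and values of zero-sum games without the Isaacs condition. \emph{SIAM J. Control Optim.} 52.
\item Stein, E.M. and Weiss, G. (1959). An extension of a theorem of Marcinkiewicz and some of its applications. \emph{J. Math. Mech.} 8.
\end{list}}

\end{document}
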